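\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\GL}{\mathrm{GL}}

\begin{document}
\title{A sharp threshold for checking uniform identifiability of dependent factors in confirmatory factor analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leeb showed that identifiability of a latent factor can be read off the design matrix, provided the factors are linearly independent and each block of loadings has full column rank. We keep the assumption on the loadings, require only that every $r$ factors be independent, and ask whether a factor is identifiable at all parameter values. For designs with at most $s$ factors per attribute, we give a simple criterion when $r\ge 2s-2$ or $r\le 4$, and prove that the question is coNP-hard for every other fixed pair $(r,s)$.
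\end{abstract}

\section{Introduction}

This note concerns uniqueness of an exact factorization $M=\Theta A^T$. The $K$ columns of $\Theta$ are the latent factors, and those of $A$ are their loadings. In confirmatory factor analysis a binary design matrix $Q$ prescribes which loadings vanish, and one wants to know from $Q$ whether $M$ determines a given factor up to scale.

Building on Chen, Li and Zhang \cite{clz}, Leeb \cite{leeb} answered this question under two rank assumptions: the factors are linearly independent, and each group of attributes with the same row of $Q$ has loadings of full rank. Then $\Theta_k$ is identifiable exactly when no other column of $Q$ has support containing that of column $k$. This criterion holds at every parameter value in the model, and it is easy to check.

We determine how far the independence assumption can be relaxed while keeping both features. Full independence is impossible when factors outnumber observations. It is also more than is needed. If each attribute loads on at most $s$ factors, Leeb's criterion remains valid when every $r=2s-1$ factors are independent; a sufficient condition of this kind is known in dictionary learning \cite{gh}. We show that this bound can be lowered by exactly one. For $r=2s-2$, and for all designs when $r\le4$, there is a single additional obstruction. For every fixed pair with $5\le r\le 2s-3$, no necessary and sufficient condition on $Q$ can be checked in polynomial time unless $\mathrm{P}=\mathrm{NP}$. The lower bound applies to loadings as well.

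Section \ref{sec-model} sets out the model, and Section \ref{sec-main} contains the theorems and their proofs. Section \ref{sec-discussion} relates them to stability in Leeb's original model and to other work.

\section{Definitions and model description}
\label{sec-model}

Let $\Theta\in\R^{N\times K}$ and $A\in\R^{J\times K}$ have columns $\Theta_k$ and $A_k$, and let $Q\in\{0,1\}^{J\times K}$. As in \cite{leeb}, $\RR(S)$ is the set of rows of $Q$ whose support is exactly $S$. A non-empty set $S$ is a \emph{pattern} if $\RR(S)\neq\emptyset$, and $Q$ is \emph{$s$-sparse} if all patterns have at most $s$ elements. We suppose that $2\le r\le\min(N,K)$ and that $|\RR(S)|\ge|S|$ for each pattern, so that the following model is non-empty.

\medskip
\noindent\textbf{Model Assumptions}
\begin{enumerate}
\item Every $r$ columns of $\Theta$ are linearly independent.
\item For each pattern $S$, the block $A_{[\RR(S),S]}$ has rank $|S|$.
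\item $A$ vanishes wherever $Q$ does.
\item All entries of $\Theta$ and $A$ are smaller in absolute value than a constant $C$.
\end{enumerate}

\begin{definition}
Given $Q$, the factor $\Theta_k$ is \emph{$r$-identifiable} if $\Theta_k$ and $\widetilde\Theta_k$ are proportional for all pairs $(\Theta,A)$ and $(\widetilde\Theta,\widetilde A)$ that satisfy assumptions 1--4 and have the same product. The definition for the loading $A_k$ is the same.
\end{definition}

\begin{rmk}
The case $r=K$ is the model of \cite{leeb}. There a column is identifiable at all parameter values or at none, so our definition agrees with Leeb's.
\end{rmk}

Two geometric notions will connect the model to the proofs.

\begin{definition}
A family $\FF$ of subsets of a finite set $V$ is \emph{$\rho$-concurrent} if there are vectors $\theta_v\in\R^\rho$, $v\in V$, every $\rho$ of them independent, and a vector $x\ne0$ that lies in $\spn\{\theta_v:v\in F\}$ for all $F\in\FF$.
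\end{definition}

\begin{definition}
Let $m\ge1$ and $d=2m+1$. A \emph{realization} of a hypergraph whose edges have $m+2$ vertices assigns a vector in $\R^d$ to each vertex, so that each edge is linearly dependent and every $d+1$ vertices span $\R^d$.
\end{definition}

\section{Main results}
\label{sec-main}

Theorem \ref{thm-easy} extends the criterion of \cite{leeb}. Theorem \ref{thm-hard}, our main result, is the matching lower bound. It is deduced from the geometric Theorem \ref{thm-geom}.

\begin{thm}
\label{thm-easy}
Suppose that $r\le4$, or that $Q$ is $s$-sparse with $r\ge2s-2$. Let $\mathcal S_k$ be the family of patterns that contain $k$ and have fewer than $r$ elements. Then $\Theta_k$ is $r$-identifiable if and only if both of the following hold:
\begin{enumerate}
\item[(i)] $\mathcal S_k$ is non-empty and its intersection is $\{k\}$;
\item[(ii)] $\mathcal S_k$ is not a family of sets of size $r/2+1$ that pairwise meet only in $k$.
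\end{enumerate}
\end{thm}

\begin{thm}
\label{thm-hard}
Fix $r$ and $s$ with $5\le r\le2s-3$. For any $N\ge r$, it is coNP-hard to decide, given an $s$-sparse $Q$ and an index $k$, whether $\Theta_k$ is $r$-identifiable. The same holds for $A_k$. Both statements remain true if all factors but one have an attribute that loads on them alone.
\end{thm}

\begin{thm}
\label{thm-geom}
For every fixed $m\ge1$, it is NP-hard to decide whether a hypergraph with edges of size $m+2$ has a realization.
\end{thm}

\begin{rmk}
Theorems \ref{thm-easy} and \ref{thm-hard} cover all pairs $(r,s)$. When $r\ge2s-1$, condition (i) is Leeb's and implies (ii). For example, take $s=4$. Leeb's criterion is correct for $r\ge7$, it needs the correction (ii) for $r=6$, and the problem is coNP-hard for $r=5$.
\end{rmk}

\begin{rmk}
In a realization no hyperplane contains more than $d$ vertices, and no two edges share two vertices. This rules out the usual encoding of equations by many points on a common line. We will instead compute approximately, with perturbed copies of a projective frame, and impose inequalities through the existence of real eigenvectors. The main task is to force such copies to exist in every realization.
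\end{rmk}

\subsection{Technical lemmas}

We use two elementary facts. First, a generic linear map to $\R^\rho$ preserves the independence of finitely many given sets of at most $\rho$ vectors. Second, if every $\rho+1$ of the vectors $q_v\in\R^\rho$ span $\R^\rho$, then for generic numbers $h_v$ every $\rho+1$ of the \emph{lifts} $(q_v,h_v)$ are independent. Indeed, the corresponding $q_v$ satisfy only one relation, and the $h_v$ violate it.

\begin{lem}
\label{lem-concurrent}
$\Theta_k$ fails to be $r$-identifiable if and only if the sets $S\setminus\{k\}$, for patterns $S\ni k$, form an $(r-1)$-concurrent family on $\{1,\dots,K\}\setminus\{k\}$.
\end{lem}

\begin{proof}
As observed in \cite{leeb}, assumptions 2 and 3 make $\spn\{\Theta_l:l\in S\}$ the column space of $M_{[:,\RR(S)]}$. So in any other factorization, $\widetilde\Theta_k$ lies in this span for each pattern $S\ni k$. If $\widetilde\Theta_k$ is not proportional to $\Theta_k$, we obtain concurrency by passing to the quotient by $\Theta_k$ and mapping generically to $\R^{r-1}$.

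Conversely, suppose $\theta_l$ and $x$ witness concurrency. In $\R^r\subset\R^N$ let $\Theta_k=(0,1)$, let the other $\Theta_l$ be generic lifts of the $\theta_l$, and write $x$ for $(x,0)$. Take any $A$ satisfying assumptions 2 and 3. Obtain $\widetilde\Theta$ by replacing $\Theta_k$ with $\Theta_k+\epsilon x$, for small $\epsilon\ne0$. For a pattern $S\ni k$ write $x=\Theta_{[:,S]}u$, so that $\widetilde\Theta_{[:,S]}=\Theta_{[:,S]}G$ with $G=I+\epsilon ue_k^T$. Put $\widetilde A_{[\RR(S),S]}=A_{[\RR(S),S]}G^{-T}$, and leave the other entries of $A$ unchanged. The product and assumptions 1--3 are preserved, and multiplying all four matrices by a small constant gives assumption 4. We record for later use that
\begin{align}
\label{eq-loading}
A_l=\widetilde A_l+\epsilon u_l\widetilde A_k\quad\text{on }\RR(S),\qquad l\in S\setminus\{k\}.
\end{align}
\end{proof}

The remaining lemmas serve Theorem \ref{thm-geom}. Fix $m$, and put $d=2m+1$ and $L=3(d+1)^2$. A \emph{point} is a non-zero vector of $\R^d$ up to scale; closeness of points is measured by angle. The \emph{standard frame} consists of $f_i=e_i$ for $1\le i\le d$ and $f_0=-(e_1+\dots+e_d)$. A set of points is \emph{connected} if it is not contained in the union of two complementary proper subspaces.

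A \emph{formula} is a rooted tree in which each internal node has two groups of $m+1$ children. We view it as a hypergraph, in which each group together with its parent is an edge. Given points at the leaves, we evaluate it from the bottom up. It is \emph{proper} if at each node the values in each group are independent and the two spans meet in a single point; that point is the value of the node. If a formula is proper, the values are the only points that make all its edges dependent. Properness is a Zariski-open condition, and the values are rational functions of the leaves.

Leaves will be designated \emph{constant} or \emph{variable}. A formula is \emph{spread} if every leaf is at least $L$ edges from the root, and every variable leaf is at least $L$ edges from every other leaf. The next lemma adapts von Staudt's classical constructions.

\begin{lem}
\label{lem-staudt}
(a) Let $B$ be a basis and $P$ a finite connected set. There is $g\in\GL_d(\R)$ such that, for every rational point $z$, the point $gz$ is the value of a proper spread formula with constant leaves in $B$ and variable leaves in $P$.

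(b) Let $a,b$ be independent rational vectors and $\lambda$ a rational linear form. Let $\varphi(x)$ be a polynomial with rational coefficients in the entries of $x_1/\lambda(x_1),\dots,x_p/\lambda(x_p)$. Given finitely many tuples $x$ at which all $\lambda(x_i)\ne0$, there is a spread formula, with constant leaves in the standard frame and variable leaves among the $x_i$, that is proper with value $a+\varphi(x)b$ at each of these tuples.
\end{lem}

\begin{proof}
Suppose two independent lists of at most $m+1$ points have spans meeting in one point. We can compute that point at a single node: complete the sum of the spans to $\R^d$, and distribute the added vectors so that both lists have length $m+1$. In (a) we add vectors of $B$. In (b) we add generic rational vectors, which work for all the given tuples at once.

In particular, we can compute coordinate projections in a basis $b_1,\dots,b_d$. If $x$ is supported in $I\cup I'$, where $I,I'$ are disjoint, $|I|\le m+1$, $|I'|\le m$ and $x_I\ne0$, then
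\[
x_I=\spn(x,\,b_i:i\in I')\cap\spn(b_i:i\in I).
\]
A first step with $|I|=m+1$, followed by a second step, projects $x$ onto any two coordinates on which it is not zero.

(a) Join $i$ and $j$ if some point of $P$ has non-zero $i$th and $j$th coordinates in the basis $B$. This graph is connected. Along a spanning tree we compute the corresponding projections, and rescale $B$ so that they are $b_i-b_j$. Let $g$ have the rescaled basis as its columns. Since $\spn(b_i-b_j,b_j-b_l)\cap\spn(b_i,b_l)=b_i-b_l$, we obtain all differences. We then obtain $\spn(b_i-b_j,b_l)\cap\spn(b_i-b_l,b_j)=b_i-b_j-b_l$. Each coordinate projective plane now has four points in general position, from which all its rational points can be constructed by intersecting lines.

For a general rational point, list its support as $i_1,i_2,\dots$. Its restrictions to $\{i_1,i_2\},\{i_3,i_4\},\dots$ form one list, and its restrictions to $\{i_1\},\{i_2,i_3\},\dots$ form another. Each has length at most $m+1$, and their spans meet exactly in the given point.

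(b) The construction in (a) gives every rational point from the standard frame, so we may use rational constants freely. Let the point $a+\tau b$ encode the number $\tau$. Projection in a rational basis whose first two coordinate forms are $\lambda$ and $\mu$ encodes $\mu(x_i)/\lambda(x_i)$. For independent $a,b,c$ and all real $\tau,\tau'$, the following are intersections of distinct lines:
\begin{align*}
\spn(a+\tau b,\,b-c)\cap\spn(a,c)&=a+\tau c,\\
\spn(a+\tau b,\,a-c)\cap\spn(c,b)&=c+\tau b,\\
\spn(a+\tau b,\,c)\cap\spn(a+\tau'c,\,b)&=a+\tau b+\tau'c,\\
\spn(a+\tau b+\tau'c,\,b-c)\cap\spn(a,b)&=a+(\tau+\tau')b,\\
\spn(a+\tau b,\,b+\tau'c)\cap\spn(a,c)&=a-\tau\tau'c.
\end{align*}
The first two transfer a number between any two rational pairs, by way of generic intermediate vectors. The others give sums and products, and hence $\varphi$.

It remains to make the formulas spread. Each variable leaf enters through a first projection step, which we may repeat $L$ times without changing its value. Each constant leaf can be replaced by the padded intersection of two copies of itself; we do this to all constant leaves, $L$ times over.
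\end{proof}

Our inequalities come from a version of Steiner's construction of the fixed points of a projectivity. A \emph{test} has vertices $y_1,\dots,y_6$, indexed modulo $6$, and \emph{terminals} arranged in lists $U_j$ of length $m+1$ and $W_j$ of length $m$. Its edges are
\[
U_j\cup\{y_j\},\qquad W_j\cup\{y_j,y_{j+1}\},\qquad 1\le j\le6.
\]
The lists are disjoint, except that for even $m$ all six lists $U_j$ share one terminal $t$.

Given points at the terminals, we use $U_j,W_j$ also for the spans. Suppose each $W_j$ is complementary to both $U_j$ and $U_{j+1}$. Projection along $W_j$ maps $U_j$ isomorphically to $U_{j+1}$; let $T:U_1\to U_1$ be the composite of the six projections. Points $y_j$ make all edges dependent exactly when $y_1$ is a real eigenvector of $T$ and the other $y_j$ are its successive images.

Under this complementarity condition, we say that the test \emph{passes} if $T$ has a simple real eigenvalue for which $y_j\ne y_{j+1}$ for all $j$. We say that it \emph{fails} if $T$ has no real eigenvalue except, for even $m$, a simple eigenvalue $1$ with eigenvector $t$. Both conditions are open.

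\begin{lem}
\label{lem-test}
The terminals can be placed at fixed rational points, except for one at $a+\varphi b$ with $a,b$ independent and rational, so that the test passes for $\varphi>0$ and fails for $\varphi<0$.
\end{lem}

\begin{proof}
Let $U=\spn(e_1,\dots,e_{m+1})$ and $E=\spn(e_{m+2},\dots,e_d)$. Let $\ell$ be the even member of $\{m,m+1\}$. Define maps of $U$ as follows: $T_1$ multiplies $e_\ell$ by $\varphi$, $T_2$ shifts $e_1,\dots,e_\ell$ cyclically, both fix the other basis vectors, and $T_3$ is the identity.

For even $m$, put $u_1=u_2=u_3=t=e_{m+1}$ and $U_0=\spn(e_1,\dots,e_m)$. For odd $m$, put $u_1=u_3=e_1$, $u_2=e_1+\dots+e_\ell$ and $U_0=\spn(e_2,\dots,e_{m+1})$. In both cases $T_hu_h=u_h$ and $U=\spn(u_h)\oplus U_0$. Choose a rational isomorphism $\iota:U_0\to E$, and for $h=1,2,3$ set
\begin{align*}
U_{2h-1}&=U,& W_{2h-1}&=\{v-\iota v:v\in U_0\},\\
U_{2h}&=\spn(u_h)\oplus E,& W_{2h}&=\{T_hv-\iota v:v\in U_0\}.
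\end{align*}
In the obvious spanning lists, only the vector $\varphi e_\ell-\iota e_\ell$ depends on $\varphi$. For $\varphi\ne0$ complementarity holds, and the two projections through $U_{2h}$ compose to $T_h$. So $T=T_2T_1$, whose eigenvalues are the $\ell$th roots of $\varphi$, together with $1$ if $m$ is even. Thus the test fails for $\varphi<0$.

For $\varphi>0$ the eigenvalue $-\varphi^{1/\ell}$ is simple. The corresponding $y_1,y_3,y_5\in U$ have coordinates of both signs, so none is proportional to any $u_h$. Hence $y_2,y_4,y_6\notin U$, and the test passes.
\end{proof}

The last two lemmas will produce approximate copies of a frame. We use Forster's theorem \cite{forster}: if $n\ge d$ vectors in $\R^d$ have every $d$ of them independent, then after a change of basis and normalization to unit length they satisfy $\sum uu^T=(n/d)I$. Norms of matrices below are maximum absolute entries.

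\begin{lem}
\label{lem-copies}
There is a compact set $\KK$ of pairs $(B,P)$, with $B$ an ordered basis and $P$ a connected list of $2d-1$ non-zero vectors, that has the following property. For all $\delta>0$ and $h$ there is $n_0$ such that any $n_0$ non-zero vectors, every $d+1$ of which span $\R^d$, contain disjoint lists $P,B_1,\dots,B_h$ satisfying
\[
(B_j,P)\in\KK,\qquad \|B_j-B_1\|<\delta\qquad(1\le j\le h),
\]
after a change of basis and a rescaling of individual vectors.
\end{lem}

\begin{proof}
A hyperplane contains at most $d$ of the vectors. So we can greedily select $n$ of them with every $d$ independent, where $n\to\infty$ with $n_0$. Apply Forster's theorem to these. After any $n/(2d)$ or fewer are deleted, the rest satisfy $\sum\langle u,w\rangle^2\ge n/(2d)$ for every unit vector $w$. One of them is therefore at distance at least $(2d)^{-1/2}$ from any given hyperplane. Hence we can extract $\lfloor n/(2d^2)\rfloor$ disjoint bases $B_0,B_1,\dots$ of unit vectors with $|\det B_j|\ge(2d)^{-d/2}$.

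Change basis so that $B_0=I$. The entries of the $B_j$ stay bounded, and their determinants stay away from zero. Some term in the expansion of each determinant then has all its factors bounded away from zero. After permuting and rescaling columns, each $B_j$ has unit diagonal and
\begin{align}
\label{eq-bounds}
\|B_j\|\le\kappa,\qquad|\det B_j|\ge1/\kappa,
\end{align}
where $\kappa\ge1$ depends only on $d$.

Let $\eta_{il}=\max_j|B_j(i,l)|$, which is positive because every $d$ vectors are independent. The set
\[
\{\tau\in\R^d:\ \tau_1=0,\ \ \tau_i-\tau_l\le\log(\kappa/\eta_{il})\text{ for }i\ne l\}
\]
is a bounded polytope containing $0$. At a vertex $\tau$, the pairs $\{i,l\}$ with tight constraints contain a spanning tree. Conjugate all the $B_j$ by $\operatorname{diag}(\exp\tau_i)$. This is a change of basis combined with a rescaling, and it preserves $B_0=I$, the unit diagonals and \eqref{eq-bounds}. For each tree edge, some column now has entries $1$ and $\pm\kappa$ in the two corresponding rows. Let $P$ consist of $B_0$, these columns, and further columns as needed to reach length $2d-1$.

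Define $\KK$ by the following closed and bounded conditions. The matrix $B$ satisfies \eqref{eq-bounds}. The list $P$ begins with the standard basis, and its vectors have norms in $[1,\kappa]$. The graph joining $i$ and $l$, whenever some vector of $P$ has both coordinates at least $1$ in absolute value, is connected. Such a $P$ is connected, since complementary subspaces covering the standard basis must be coordinate subspaces. Finally, if $n$ is large, the pigeonhole principle gives $h$ bases disjoint from $P$ and within $\delta$ of one another.
\end{proof}

\begin{lem}
\label{lem-frame}
Let $Z=\{1,\dots,d+1\}^d$. For every $\epsilon>0$ there is $\epsilon'>0$ with the following property. For all $g_0,\dots,g_d\in\GL_d(\R)$ there are $z_0,\dots,z_d\in Z$ and $g\in\GL_d(\R)$ such that the point $g^{-1}g_iz$ is within $\epsilon$ of $f_i$ whenever $\|z-z_i\|<\epsilon'$.
\end{lem}

\begin{proof}
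Each $\Delta_i(z_0,\dots,z_d)=\det(g_jz_j:j\ne i)$ is a non-zero multilinear form in the $z_j$ with $j\neq i$. Let $\|\Delta_i\|$ be the norm of its coefficients. The product $\prod_i\Delta_i/\|\Delta_i\|$ has degree at most $d$ in each scalar variable, so it does not vanish on all of $Z^{d+1}$. By compactness of the set of forms of norm one, its maximum modulus there is bounded below in terms of $d$. Each factor is bounded above. So at a maximizer $|\Delta_i|\ge c\|\Delta_i\|$ for all $i$, with $c>0$ depending only on $d$.

Every $d$ of the vectors $g_jz_j$ are thus independent, and there are $g$ and scalars $\alpha_j\ne0$ with $gf_j=\alpha_jg_jz_j$. Replacing $z_i$ by $z$ multiplies each $\Delta_j$ by $1+O(\epsilon')$. Cramer's rule in the basis $(g_jz_j)_{j\ne i}$ gives
\[
\alpha_ig^{-1}g_iz=-\sum_{j\ne i}(1+O(\epsilon'))f_j=f_i+O(\epsilon'),
\]
with constants depending only on $d$.
\end{proof}

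\subsection{Proof of Theorem \ref{thm-easy}}

We apply Lemma \ref{lem-concurrent}. Patterns with at least $r$ elements impose no condition, so only $\FF=\{S\setminus\{k\}:S\in\mathcal S_k\}$ matters. Under either hypothesis its members have at most $r/2$ elements.

If (i) fails, some $l\ne k$ belongs to every member of $\FF$, and $x=\theta_l$ witnesses concurrency. Suppose (i) holds and (ii) fails, so the members of $\FF$ are disjoint and of size $r/2$. Take the quotient of $\R^{K-1}$ by the span of the differences of their indicator vectors. A non-zero vector in this span has at least $r$ non-zero entries. Hence the images of any $r-1$ unit vectors are independent, and the common image $x$ of the indicator vectors is non-zero. A generic map to $\R^{r-1}$ gives concurrency.

Now suppose (i) and (ii) hold, and let $x$ lie in all the spans. If $\FF$ has one member, that member is empty and $x=0$. Otherwise (ii) provides distinct $F,F'\in\FF$ with $|F\cup F'|\le r-1$. By independence, $x$ has a representation supported in $F\cap F'$, a set of size at most $r/2-1$. The union of this set with any $F''\in\FF$ has at most $r-1$ elements, so the representation is supported in $F''$ too. By (i), $x=0$.

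\subsection{Proof of Theorem \ref{thm-hard}}

We reduce from Theorem \ref{thm-geom}. Let $\HH$ be a hypergraph produced in its proof below. It contains two disjoint edges, and two edges meeting in exactly one vertex.

First, $\HH$ has a realization if and only if it is $(2m+2)$-concurrent. Given concurrency, take the quotient by $x$. Given a realization, take generic lifts and $x=(0,1)$; the relation on each edge then lifts to a non-zero multiple of $x$.

If $r$ is odd, write $r=2m+3$ and put $\FF=\HH$. If $r$ is even, write $r=2m+4$. Add a new vertex $z$ and a set $F_0$ of $m+3$ further vertices, and put $\FF=\{F\cup\{z\}:F\in\HH\}\cup\{F_0\}$. We claim that in this case too, $\FF$ is $(r-1)$-concurrent exactly when $\HH$ has a realization.

Suppose $\FF$ is $(2m+3)$-concurrent. The $m+4$ vectors indexed by $F_0\cup\{z\}$ are independent, so $x$ is not proportional to $\theta_z$. The quotient by $\theta_z$ shows that $\HH$ is $(2m+2)$-concurrent.

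Conversely, lift a witness for $\HH$ generically, and take $\theta_z=(0,1)$ and $(x,0)$ in place of $x$. Then $x$ is not a combination of $m$ or fewer of these vectors. Such a representation would, by independence, be supported in every $F\cup\{z\}$, and so in $\{z\}$. Append $m+2$ coordinates. Assign to $F_0$ the new unit vectors and the vector obtained by subtracting their sum from $x$. A relation involving $F_0$ involves all of it and at least $m+1$ other vectors, hence at least $2m+4$ in total. A generic map to $\R^{2m+3}$ proves the claim.

Number the vertices of $\FF$ by $1,\dots,K-1$. Let $Q$ have the patterns $F\cup\{K\}$ for $F\in\FF$ and $\{l\}$ for $l<K$, with $|S|$ rows for each pattern $S$. The largest pattern has $\lceil(r+3)/2\rceil\le\min(r,s)$ elements. By Lemma \ref{lem-concurrent}, $\Theta_K$ is $r$-identifiable if and only if $\HH$ has no realization.

For loadings, choose two edges of $\HH$ meeting in one vertex $l$, and let $S,S'$ be their patterns. If $\Theta_K$ is $r$-identifiable then all factors are. So are all loadings, because each $\Theta_{[:,S'']}$, for a pattern $S''$, has independent columns.

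Otherwise take the two factorizations built in Lemma \ref{lem-concurrent}. Suppose the coefficient of $\Theta_l$ in $x$ vanishes for both $S$ and $S'$. Since $(S\cup S')\setminus\{l\}$ has $r$ elements, $x$ lies in $\spn(\Theta_K)$ for odd $r$, and in $\spn(\Theta_K,\Theta_z)$ for even $r$. In the latter case the pattern $F_0\cup\{K\}$ again forces $x\in\spn(\Theta_K)$. This is a contradiction. So one of the two coefficients is non-zero, and \eqref{eq-loading} with assumption 2 shows that $A_l$ and $\widetilde A_l$ are not proportional. Thus $A_l$ is $r$-identifiable if and only if $\Theta_K$ is.

\subsection{Proof of Theorem \ref{thm-geom}}

We reduce from $3$-colourability of a graph with at least one edge. The hypergraph $\HH$ will have \emph{external} vertices $a_0,\dots,a_d$, and an external vertex $q_v$ for each vertex $v$ of the graph. For each edge $vw$ of the graph, we attach to $(a_0,\dots,a_d,q_v,q_w)$ a new copy of a gadget that depends only on $m$. The reduction therefore takes polynomial time. Steps 1--3 construct the gadget, and Steps 4--6 prove correctness.

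\paragraph{Step 1: testing two colours.}
Let $O$ be the set of tuples of points $x=(a_0,\dots,a_d,q,q')$ with the following properties. Every $d$ of the $a_i$ are independent. After the projective map sending each $a_i$ to $f_i$, both $q$ and $q'$ have a unique nearest point among $e_1,e_2,e_3$, and these nearest points differ. The set $O$ is open and invariant under $\GL_d(\R)$. It contains the six \emph{ideal tuples} $(f_0,\dots,f_d,e_\alpha,e_\beta)$, with $\alpha\ne\beta$ in $\{1,2,3\}$.

For each $x\notin O$, choose $\varphi$ as in Lemma \ref{lem-staudt}(b) that is negative at $x$ and positive at the ideal tuples. Take the test of Lemma \ref{lem-test}, and make each terminal the root of its own spread formula. The formulas are proper and the test fails throughout a neighbourhood of $x$, even if the constant leaves are perturbed slightly and independently.

The complement of $O$ is compact. So there are finitely many tests and an $\epsilon>0$ such that, whenever every leaf labelled $f_i$ is within $\epsilon$ of $f_i$:
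\begin{enumerate}
\item[(T1)] for each $x\notin O$, some test has proper formulas and fails;
\item[(T2)] for each ideal tuple, all tests have proper formulas and pass.
\end{enumerate}

\paragraph{Step 2: templates.}
Take $\epsilon'$ from Lemma \ref{lem-frame}. For each $(B,P)\in\KK$, Lemma \ref{lem-staudt}(a) provides a matrix $g$ and formulas $\Phi_z$ with values $gz$, for $z\in Z$. Label their leaves by positions in the lists $B$ and $P$. There is $\delta(B,P)>0$ such that, if the leaves are moved independently by less than $2\delta(B,P)$, each $\Phi_z$ stays proper and has a value $gz'$ with $\|z'-z\|<\epsilon'$. Cover $\KK$ by finitely many open balls with centres $(B,P)$ and radii $\delta(B,P)$. Let $\delta$ be the least radius, and $\mathcal A$ the finite set of formulas belonging to the centres.

A \emph{template} is formed from the whole collection of tests in Step 1. For each $i=0,\dots,d$, choose one formula in $\mathcal A$ and substitute a separate copy of it for every leaf labelled $f_i$. The constant leaves of these copies are called \emph{ordinary}, and each is a separate \emph{input of class $i$}. There are $2d-1$ further inputs of class $i$, shared by the variable leaves of these copies according to their labels. These variable leaves, and those labelled by external vertices, are called \emph{marked}.

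There are finitely many templates. In each, every leaf is at least $L$ edges from the terminals, and every marked leaf is at least $L$ edges from all other leaves of its tree.

Take disjoint \emph{pools} of vertices $V_0,\dots,V_d$. A \emph{placement} is a copy of a template with an injection of its class $i$ inputs into $V_i$, for each $i$. Its leaves are identified with the corresponding pool vertices and external vertices, and its other vertices are new. Given vectors on the pools, the placement is \emph{good} if all substituted formulas are proper and there is $g\in\GL_d(\R)$ such that $g^{-1}$ takes the value of each formula substituted for $f_i$ to within $\epsilon$ of $f_i$, for all $i$.

Call the vectors on the pools \emph{admissible} if they are non-zero and every $d+1$ of them span $\R^d$. We claim that there is $n_0$ such that admissible vectors on pools of size $n_0$ always have a good placement. Apply Lemma \ref{lem-copies} to each $V_i$, with the above $\delta$ and with $h$ exceeding the number of leaves of any template. Place the marked leaves of class $i$ on $P$, and use a different basis $B_j$ for each ordinary leaf. By the choice of $\delta$, there is $g_i$ such that, for any $z\in Z$, some formula in $\mathcal A$ has all its copies proper with values $g_iz'$, $\|z'-z\|<\epsilon'$. Choosing the $z_i$ by Lemma \ref{lem-frame} proves the claim.

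\paragraph{Step 3: a sparse set of placements.}
Let the pools have size $n\ge n_0$. Draw a placement by choosing the template, and then the injections, uniformly. This distribution is unchanged if we first choose a random $n_0$-subset of each pool and inject into it. So for any admissible vectors, a random placement is good with probability at least some $\gamma>0$ independent of $n$.

By the Tarski--Seidenberg theorem, goodness is determined by the signs of finitely many fixed polynomials in the inputs. We use the standard bound \cite[Theorem 6.2.1]{matousek} that $p$ polynomials of degree at most $D$ in $b$ variables, $p\ge b\ge2$, have at most $(50Dp/b)^b$ sign patterns. There are polynomially many placements and $d(d+1)n$ variables. Hence the set of good placements takes only $\exp(O(n\log n))$ values as the vectors vary.

Draw $\nu=\lceil n\log^2n\rceil$ placements independently. For fixed admissible vectors, Chernoff's bound shows that fewer than $\gamma\nu/2$ are good with probability at most $\exp(-\gamma\nu/8)$. By a union bound, with probability tending to one, at least $\gamma\nu/2$ are good for \emph{every} admissible choice of vectors.

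Consider the bipartite graph joining each sampled placement to the pool vertices it uses. A placement uses two given vertices with probability $O(n^{-2})$. So the expected number of cycles through $j$ placements is $O(\nu^jn^jn^{-2j})=O(\log^{2j}n)$. For large $n$ we can therefore destroy all cycles with $j\le d+1$ by deleting fewer than $\gamma\nu/2$ placements.

Fix such an $n$ and such an outcome. The pools and the remaining placements form the gadget. It has two properties:
\begin{enumerate}
\item[(G1)] for all admissible vectors, some placement is good;
\item[(G2)] the incidence graph between any $d+1$ placements and the pool vertices is a forest.
\end{enumerate}
Different copies of the gadget have disjoint pools, so (G2) holds throughout $\HH$.

\paragraph{Step 4: a realization gives a colouring.}
In a realization, no set of at most $d+1$ vertices satisfies two independent relations. A zero vector together with an edge avoiding it would violate this, so all vectors are non-zero. If $m\ge2$, so would a proportional pair together with an edge avoiding it. In particular $y_1\ne t$ in every test when $m$ is even.

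By (G1), each copy of the gadget has a good placement. Apply the corresponding $g^{-1}$ to the realization. No test of this placement can fail, since its edges are dependent and $y_1\ne t$. By (T1) and the invariance of $O$, the external tuple of the gadget lies in $O$. Send the $a_i$ to the standard frame, and colour $v$ by a point among $e_1,e_2,e_3$ nearest to $q_v$. Adjacent vertices receive different colours.

\paragraph{Step 5: counting vertices of degree one.}
Let $X$ be a union of at most $d+1$ placements. We claim:
\begin{quote}
$(*)$ Two edges of $X$ share at most one vertex. For any set $\EE$ of $e\ge4$ edges of $X$, at least $d+2$ vertices lie in exactly one edge of $\EE$.
\end{quote}
Let $u$ be the number of vertices lying in exactly one edge of $\EE$. The \emph{children} of a formula edge are the $m+1$ members of its group. Those of a test edge are its terminals other than $t$, of which there are at least $m$. A child of an edge of $\EE$ is counted by $u$ unless it is one of the following:
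\begin{enumerate}
\item[(a)] an internal node, one of whose two defining edges is in $\EE$;
\item[(b)] a marked leaf;
\item[(c)] an ordinary leaf whose pool vertex is used by another placement of $X$.
\end{enumerate}
By (G2), case (c) occurs at most $d(d+1)$ times. Charge case (a) to a defining edge in $\EE$, and case (b) to the edge containing the leaf. Only formula edges are charged. An edge is charged twice only if it contains a marked leaf and the edge directly above it is in $\EE$. Since marked leaves are far apart, these upper edges are distinct and contain no marked leaves. So at most $e/2$ edges are charged twice, and
\[
u\ge me-e/2-d(d+1).
\]
This is at least $d+2$ when $e\ge L$.

Now let $e<L$, and consider a connected component of $\EE$ with $e'$ edges. If it contains a test edge, it contains no leaves. Then only case (a) occurs, and it contributes at least $me'$ to $u$.

If it contains no test edge, we show that it has no cycle. A cycle would split into paths inside formulas, each joining two leaves. These paths are shorter than $L$, so all their ends are ordinary. An ordinary input occurs once in its placement, so consecutive paths lie in different placements. This gives a cycle forbidden by (G2). The component therefore has $v=(m+1)e'+1$ vertices, and contributes at least $2v-(m+2)e'=me'+2$ to $u$.

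Thus $u\ge me\ge2m+3=d+2$ for $e\ge4$, except when $m=1$ and $e=4$. In that case the only cycle within a test has six edges, so $\EE$ has no cycle and $u\ge6$. Finally, the argument excluding cycles also shows that two formula edges share at most one vertex. For pairs involving a test edge this is clear from the construction. This proves $(*)$.

\paragraph{Step 6: a colouring gives a realization.}
Put $a_i=f_i$, and put $q_v=e_\alpha$ if $v$ has colour $\alpha$. Choose the pool vectors generically, so that all substituted formulas are proper. The formulas over a pool $V_i$ have finitely many values. Choose a linear form $\lambda$ that is non-zero on them and has $\lambda(f_i)=1$. Apply the map $w\mapsto w+R\lambda(w)f_i$ to the pool, with $R$ large. All these values are then within $\epsilon$ of $f_i$. By (T2), every formula is proper and every test passes.

Call the external vertices and pool vertices \emph{free}. On a small connected open neighbourhood $\Omega$ of the chosen free vectors, all other vertices can be given vectors that depend analytically on the free ones: we use the values of the formulas and the simple eigenvectors of the tests. All edges are dependent throughout $\Omega$. It remains to find a point of $\Omega$ at which every $d+1$ vertices span $\R^d$.

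We first show that on a dense open subset of $\Omega$, the relation on each edge has no zero coefficient. This relation is unique up to scale, so the property is open. Fix generic positions for the marked leaves of a placement. By induction, the value of each internal node is a dominant rational function of the ordinary leaves below it, that is, one with Zariski-dense image. Indeed, at most one child is a marked leaf, the others depend on disjoint sets of ordinary leaves, and with one child fixed a proper intersection can still be any other point.

It follows that the tuple of children of a node, or of terminals of a test, is a dominant function of the free vectors. This map is open on a dense open subset of $\Omega$. So it suffices to obtain the property by a small perturbation of that tuple. Replace each list by a generic nearby list with the same span, keeping $t$ fixed. This moves neither the node nor the $y_j$. All coefficients become non-zero, because $y_j\ne t$ and, with suitable scaling, $y_{j+1}-y_j$ is a non-zero vector of $W_j$.

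Fix a point of this dense open set, and a set $Y$ of $d+1$ vertices. Let $X$ be the union of the placements containing the non-free vertices of $Y$. Let $q$ be the matrix whose rows are the vectors on $X\cup Y$, and let $H$ have as its rows the relations on the edges of $X$. Then $Hq=0$, and the support of each row of $H$ is exactly its edge.

We claim that the row space of $H$ does not contain two independent vectors supported in $Y$. Suppose $\alpha^TH$ and $\beta^TH$ are such vectors. Let $\EE$ be the set of edges on which $(\alpha,\beta)\ne(0,0)$, so $|\EE|\ge2$. Every vertex lying in exactly one edge of $\EE$ belongs to $Y$, and so $|\EE|\le3$ by $(*)$.
\begin{itemize}
\item If $|\EE|=2$, both rows are supported in $Y$. Hence $|Y|\ge2(m+2)-1=d+2$.
\item If $|\EE|=3$, the edges cover at least $3m+3$ vertices. A covered vertex outside $Y$ gives a non-zero column of $H_{[\EE,:]}$ orthogonal to $\alpha$ and $\beta$. All such columns are proportional and have at least two non-zero entries. By $(*)$ there is at most one, so $|Y|\ge3m+2\ge d+2$.
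\end{itemize}
Both cases contradict $|Y|=d+1$, which proves the claim.

By duality, the restriction of $\ker H$ to $Y$ has dimension at least $d$. So there is a matrix $q'$, of the same shape as $q$, with $Hq'=0$ and rank $d$ on $Y$. For all small $\tau\ne0$, the matrix $q+\tau q'$ has rank $d$ on $Y$ and makes every edge of $X$ dependent. Proper intersections are unique and simple eigenvectors are locally unique. Hence, up to scaling of its rows, $q+\tau q'$ is the configuration on $X\cup Y$ given by a point of $\Omega$.

Thus $Y$ spans $\R^d$ somewhere in $\Omega$, and by analyticity it does so on a dense open subset. Intersecting these subsets over the finitely many $Y$ gives a realization.

\section{Discussion}
\label{sec-discussion}

We close by comparing the theorems with \cite{leeb} and with other related results.

\subsection{Assumption 1}

The lower bound has a meaning even when the factors are fully independent. In that setting, $r$-identifiability says that near-collinearity among more than $r$ factors cannot destabilize the recovery of $\Theta_k$.

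Let $N\ge K$. Let $\mathcal P_\eta$ be the set of pairs $(\Theta,A)$ satisfying Leeb's assumptions in which every $N\times r$ submatrix of $\Theta$, and every block $A_{[\RR(S),S]}$, has least singular value greater than $\eta$.

\begin{prop}
$\Theta_k$ is $r$-identifiable if and only if, for every $\eta>0$, the line spanned by $\Theta_k$ is a uniformly continuous function of $\Theta A^T$ on $\mathcal P_\eta$.
\end{prop}

\begin{proof}
If uniform continuity fails, there are two sequences in $\mathcal P_\eta$ whose products approach each other while their $k$th factors stay at an angle bounded away from zero. Subsequential limits have equal products and satisfy assumptions 1--3, and rescaling gives assumption 4. Conversely, take two pairs that violate $r$-identifiability. Arbitrarily small perturbations of $\Theta$ and $\widetilde\Theta$ have full column rank and put both pairs in a fixed $\mathcal P_\eta$. They contradict uniform continuity.
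\end{proof}

Hence this stability property of Leeb's model is coNP-hard to decide for $s$-sparse designs when $5\le r\le2s-3$.

\subsection{Identifiability}

The closest positive result besides \cite{leeb} is due to Garfinkle and Hillar \cite{gh}. They prove stable uniqueness of dictionaries, even with unknown supports, for regular families of equal-sized supports satisfying the intersection condition in (i) for every $k$. They require independence on the union of any two supports, which holds when $r\ge2s-1$.

Other hardness results in this area take numerical data as input. This is so for fitting a factorization with fixed support \cite{lrg}, for computing the smallest dependent set of columns of a matrix \cite{tp}, and for identifiability from a given covariance matrix in linear causal models \cite{dzbl}. In Theorem \ref{thm-hard} the input is the design alone. Since $r$ is fixed, the model assumptions themselves can be checked in polynomial time.

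Our theorems concern guarantees at all parameter values. They give no lower bound for generic $\Theta$, for which the dimension of an intersection of column spans can be computed in polynomial time \cite{bgm}. We have also not given a criterion for an individual loading in the range of Theorem \ref{thm-easy}.

\subsection{Realizations}

For $m=1$, Theorem \ref{thm-geom} asks for planar points with prescribed collinear triples and no four on a line. Without the last requirement, closely related problems are hard for the existential theory of the reals. These include representability of rank-three matroids \cite{kmm} and line representations of hypergraphs with edges of size at most three \cite{dkmn}. Those reductions allow many collinear points; in \cite{dkmn} they lie on lines that are not edges. The recent paper \cite{sparse} treats sparse incidence systems, and states that it asserts no hardness for matroids whose non-trivial lines all have three points.

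The sampling and deletion in Step 3 follow Erd\H{o}s's construction of graphs of large girth and chromatic number, as used for constraint satisfaction by Feder and Vardi \cite{fv}. Sign patterns take the place of colourings. The resulting gadget has constant size for each $m$, but the constant is very large. We have not determined whether Theorem \ref{thm-geom} can be strengthened, for every $m$, to hardness for the existential theory of the reals.

\end{document}
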